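\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,esint}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathcal E}
\newcommand{\F}{\mathcal F}
\newcommand{\HH}{\mathcal H^{N-1}}
\newcommand{\LL}{\mathcal L^N}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{\sc A short proof of the relaxation theorem for an optimal design problem in $BD(\Omega)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the integral representation of Barroso, Matias and Zappale for the relaxation of a two-phase energy with linear growth in the symmetrised gradient and a perimeter penalisation. One mollification, at a scale set by a maximal function of the perimeter, reduces both the bulk and the Cantor terms to the known one-phase formula. The surface term follows from a replacement in finitely many cubes. With competitors in $LD$ the representation holds on every open set. With competitors in $W^{1,1}$ it holds whenever the Cantor part of the strain does not charge the boundary of the set, and an example shows that it can fail otherwise.
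\end{abstract}

\section{Introduction}

A basic problem of optimal design is to distribute two materials in a body $\Omega\subset\R^N$, a bounded open set with Lipschitz boundary, so that the stored energy is least. The layout is encoded by a function $\chi:\Omega\to\{0,1\}$, and fine mixtures are excluded by charging for the area of the interface, as in Ambrosio \& Buttazzo \cite{AB}. In perfect plasticity the energy grows linearly in the symmetrised gradient $\E u$ of the displacement. Minimising sequences then converge only in the space $BD(\Omega)$ of functions of bounded deformation, and the energy has to be relaxed.

For a single material, the relaxation was computed in $SBD(\Omega)$ by Barroso, Fonseca \& Toader \cite{BFT}. After the structure theorem of De Philippis \& Rindler \cite{DPR}, it was obtained in $BD(\Omega)$ by Arroyo-Rabasa, De Philippis \& Rindler \cite{ADR} and, with no assumption on the recession function, by Kosiba \& Rindler \cite{KR} and Caroccia, Focardi \& Van Goethem \cite{CFVG}. For two materials, the problem was studied in $BV$ by Carita \& Zappale \cite{CZ} and in $BD$ by Barroso, Matias \& Zappale \cite{BMZ}. Our purpose is to give a simpler proof of the main theorem of \cite{BMZ}.

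Let $W_0,W_1:\R^{N\times N}_s\to[0,+\infty)$ be continuous and suppose that, for some $\alpha,\beta>0$,
\begin{equation}\label{growth}
\alpha|\xi|\le W_i(\xi)\le\beta(1+|\xi|)\qquad\text{for all }\xi\in\R^{N\times N}_s,\ i=0,1.
\end{equation}
Put $f(q,\xi):=qW_1(\xi)+(1-q)W_0(\xi)$ and, for an open set $A\subset\Omega$,
\begin{align*}
F(\chi,u;A)&:=\int_A f(\chi,\E u)\,dx+|D\chi|(A),\\
\F(\chi,u;A)&:=\inf\Big\{\liminf_{n\to\infty}F(\chi_n,u_n;A):\ \chi_n\in BV(A;\{0,1\}),\ u_n\in W^{1,1}(A;\R^N),\\
&\hspace{6.3cm}(\chi_n,u_n)\to(\chi,u)\text{ in }L^1(A)\Big\}.
\end{align*}
The functional $\F_{LD}$ is defined in the same way with $u_n\in LD(A)$. Let $X:=BV(\Omega;\{0,1\})\times BD(\Omega)$. For an open set $V\subset\Omega$ with Lipschitz boundary define
$$m(\chi,u;V):=\inf\{\F(\theta,v;V):(\theta,v)\in X,\ (\theta,v)=(\chi,u)\text{ on }\partial V\},$$
where boundary values are inner traces. Let $(\chi_{a,b,\nu},u_{c,d,\nu})(y)$ equal $(a,c)$ if $y\cdot\nu>0$ and $(b,d)$ if $y\cdot\nu<0$, and set
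$$g(x,a,b,c,d,\nu):=\limsup_{r\to0^+}\frac{m\big(\chi_{a,b,\nu}(\cdot-x),u_{c,d,\nu}(\cdot-x);Q_\nu(x,r)\big)}{r^{N-1}}.$$
The remaining notation is recalled in Section~\ref{prelim}.

\begin{theorem}\label{main}
Let $W_0,W_1$ be continuous and satisfy \eqref{growth}. For every $(\chi,u)\in X$ and every open set $A\subset\Omega$,
\begin{align}\label{rep}
\F_{LD}(\chi,u;A)={}&\int_A SQf(\chi,\E u)\,dx+\int_{A\cap(J_\chi\cup J_u)}g(x,\chi^+,\chi^-,u^+,u^-,\nu)\,d\HH\nonumber\\
&+\int_A(SQf)^\infty\Big(\chi,\frac{dE^cu}{d|E^cu|}\Big)\,d|E^cu|,
\end{align}
and
\begin{equation}\label{gap}
0\le\F(\chi,u;A)-\F_{LD}(\chi,u;A)\le\beta\,|E^cu|(\Omega\cap\partial A).
\end{equation}
In particular, \eqref{rep} also represents $\F(\chi,u;A)$ whenever $|E^cu|(\Omega\cap\partial A)=0$. This covers $A=\Omega$, every $A$ with Lipschitz boundary, and every open $A$ if $u\in SBD(\Omega)$.
\end{theorem}

This is \cite[Theorem 1.1]{BMZ}, under the same hypotheses and with one necessary correction. In \cite{BMZ} the functionals $\F$ and $\F_{LD}$ are identified on all open sets, by means of a density theorem for Lipschitz domains, and \eqref{rep} is stated for $\F$. On arbitrary open sets that statement is false. In Subsection~\ref{example} we use a recent construction of Lahti \& Nguyen \cite{LN} to show that the upper bound in \eqref{gap} can be positive and attained.

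The only deep result about $BD$ relaxation that we quote is the one-phase formula, Theorem~\ref{onephase}. It involves no $\chi$, and \cite{BMZ} relies on it too, in the form given in \cite{CFVG}. The difficulty specific to two phases is that strain may concentrate in small inclusions of the cheaper material. For instance, let $W_1=2|\cdot|$, $W_0=|\cdot|$ and $\Omega=(0,1)^N$. Let $\chi_n$ vanish exactly on $n$ equally spaced slabs of thickness $n^{-2}$ orthogonal to $e_1$, and let $u_n=\phi_n(x_1)e_1$ with $\phi_n(0)=0$ and $\phi_n'=n(1-\chi_n)$. Then $(\chi_n,u_n)\to(1,x_1e_1)$, but the bulk energy is $1$ along the sequence and $2$ in the limit. Hence the lower bounds must use the perimeter. The argument of \cite[Propositions 4.1 and 4.4]{BMZ}, which discards the perimeter and then freezes $\chi$ by the Biting Lemma, does not exclude such sequences. Nor can one truncate the values of $u_n$ as in $BV$, an obstacle also noted by Dal Maso \& Donati \cite{DD}.

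We remove the strain from the inclusions by a single mollification of $u_n$ (Proposition~\ref{trunc}). This treats the bulk and Cantor terms together, with no blow-up and no reduction to quasiconvex densities. The construction is modelled on Lipschitz truncation \cite{AF,BDG}, but it uses a maximal function of the perimeter instead of one of the gradient. Its other ingredients are classical: the proof of the boxing inequality \cite{G}, a good-$\lambda$ estimate, De Giorgi's averaging, and mollification at a variable scale as in \cite{SU}. The closest earlier results concern fields with a small jump set, and are due to Chambolle, Conti \& Francfort \cite{CCF}, Chambolle, Conti \& Iurlano \cite{CCI} and Cagnetti, Chambolle \& Scardia \cite{CCS}. From \cite{CCF} we borrow the idea of integrating only along lines that miss the bad set. We do not need these theorems, because our strains are bounded in $L^1$ inside the inclusions as well.

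For the surface term we use the comparison principle behind the global method of Bouchitt\'e, Fonseca \& Mascarenhas \cite{BFM}. Applied directly, on finitely many cubes, it requires neither the auxiliary set functions of that method nor the continuity of traces under strict convergence.

Section~\ref{prelim} lists the facts that we quote. In Section~\ref{aux} we show that $\F_{LD}$ is a measure, prove \eqref{gap} and construct the mollification. Formula \eqref{rep} is proved in Section~\ref{proof}. No result of \cite{BMZ} is used.

\section{Preliminaries}\label{prelim}

Our notation is as follows.
\begin{itemize}
\item $B(x,r)$ is an open ball, and $Q_\nu(x,r)$ is an open cube of centre $x$ and side $r$ with two faces orthogonal to $\nu$.
\item $|S|:=\LL(S)$ and $S^r:=\{x:\dist(x,S)\le r\}$. The symbol $\fint$ denotes a mean value.
\item $\varrho\in C_c^\infty(B(0,1))$ is even and non-negative with integral $1$, and $\varrho_n(x):=n^N\varrho(nx)$.
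\item $\mathcal R$ is the space of affine maps with skew-symmetric gradient, and $a\odot b:=\frac12(a\otimes b+b\otimes a)$.
\item $C$ denotes constants depending only on $N$, $\alpha$ and $\beta$.
\end{itemize}
By the \emph{covering lemma} we mean that any family of balls with bounded radii has a countable disjoint subfamily whose fivefold enlargements cover all the balls of the family.

\subsection{BV Functions and Sets of Finite Perimeter}

We refer to \cite{AFP} for the Poincar\'e inequality, the coarea formula and the facts in this subsection. If $\chi\in BV(\Omega;\{0,1\})$, then its jump set $J_\chi$ is countably $\HH$-rectifiable and $|D\chi|=\HH\llcorner J_\chi$. At $\HH$-a.e.\ $x\notin J_\chi$ the function $\chi$ has Lebesgue value $0$ or $1$. This value is the one meant in the last integral of \eqref{rep}.

A finite Borel measure $\mu\ge0$ on $\Omega$ has the following density properties \cite[Theorems 2.56 and 2.83]{AFP}.
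\begin{itemize}
\item[(D1)] The set where $\limsup_{r\to0}r^{1-N}\mu(B(x,r))>0$ is $\sigma$-finite for $\HH$.
\item[(D2)] If $J$ is a countably $\HH$-rectifiable Borel set with normal $\nu$ and $\mu\llcorner J=h\,\HH\llcorner J$, then $r^{1-N}\mu(Q_{\nu(x)}(x,r))\to h(x)$ as $r\to0$, for $\HH$-a.e.\ $x\in J$.
\end{itemize}

\subsection{BD and LD Functions}

A field $u\in L^1(A;\R^N)$ lies in $BD(A)$ if $Eu:=\frac12(Du+Du^T)$ is a finite measure, and in $LD(A)$ if moreover $Eu\ll\LL$. For (B1)--(B4) see \cite{T,ACDM,B}.
\begin{itemize}
\item[(B1)] $Eu=\E u\,\LL+E^su$ and $E^su=(u^+-u^-)\odot\nu\,\HH\llcorner J_u+E^cu$. The jump set $J_u$ is countably $\HH$-rectifiable, and $|E^cu|$ vanishes on sets that are $\sigma$-finite for $\HH$. One writes $u\in SBD$ if $E^cu=0$.
\item[(B2)] Functions in $BV$ or $BD$ have one-sided Lebesgue limits, their traces, at $\HH$-a.e.\ point of an oriented countably rectifiable set. This defines $\chi^\pm$ and $u^\pm$ on $J_\chi\cup J_u$, with a common normal $\nu$. Joining two such functions along a Lipschitz boundary gives a function of the same class. The variation of $D$, respectively $E$, on that boundary is at most the $L^1$ distance between the two traces.
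\item[(B3)] Let $A$ be any open set and $u\in BD(A)$. There are $u_n\in C^\infty(A;\R^N)\cap LD(A)$ with $u_n\to u$ in $L^1(A)$ and $\int_A|\E u_n|\,dx\to|Eu|(A)$. If $u\in LD(A)$, one can have $\E u_n\to\E u$ in $L^1(A)$. The same holds for $BV$, $W^{1,1}$ and the full gradient. (The proof of \cite[Theorem 3.9]{AFP} applies to both cases.)
\item[(B4)] On a ball $B$ of radius $r$, the kernel of $E$ is $\mathcal R$, the embedding $BD(B)\subset L^1(B;\R^N)$ is compact, and $\min_{a\in\mathcal R}\int_B|u-a|\,dx\le Cr|Eu|(B)$. If $u\in BD(\R^N)$ has compact support, then $\|u\|_{L^{N/(N-1)}}\le C|Eu|(\R^N)$.
\item[(B5)] On a bounded open set, every $u\in BD$ is a sum $z+v$ with $z\in SBV$, $v\in BD$ and $E^sv=E^cu$ (Dal Maso \& Toader \cite{DT}). This is used only for \eqref{gap}.
\end{itemize}

\subsection{Quasiconvexity and One-Phase Relaxation}

The symmetric quasiconvex envelope of $W$ and its recession function are
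$$SQW(\xi):=\inf_{\varphi\in C_c^\infty((0,1)^N;\R^N)}\int_{(0,1)^N}W(\xi+\E\varphi)\,dx,\qquad (SQW)^\infty(\xi):=\limsup_{t\to+\infty}\frac{SQW(t\xi)}{t}.$$
Periodic test functions give the same envelope. We write $SQf(i,\cdot):=SQW_i$.

\begin{theorem}[{\cite[Theorem 1.3]{KR}; see also \cite[Section 6.1]{CFVG}}]\label{onephase}
Let $W$ be continuous and satisfy \eqref{growth}, let $V$ be a bounded open set with Lipschitz boundary, and let $u\in BD(V)$. The infimum of $\liminf_n\int_VW(\E u_n)\,dx$ over all sequences $u_n\in LD(V)$ converging to $u$ in $L^1(V)$ equals
\begin{equation}\label{Phi}
\int_V SQW(\E u)\,dx+\int_V(SQW)^\infty\Big(\frac{dE^su}{d|E^su|}\Big)\,d|E^su|.
\end{equation}
\end{theorem}

In \cite{KR} the convergence is weak$*$ in $BD$, which gives the same infimum by coercivity. The recession function used there agrees with ours because $SQW$ is Lipschitz.

\section{Auxiliary Results}\label{aux}

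We write $U=(\chi,u)$ for elements of $X$. Both $\F(U;A)$ and $\F_{LD}(U;A)$ depend only on $U|_A$, increase with $A$, and are superadditive on disjoint open sets. By diagonalisation they are $L^1$-lower semicontinuous in $U$, and each is the limit of the energies along some admissible sequence, which we call \emph{optimal}. Since $F(\theta,\cdot\,;A)$ is continuous for the norm of $LD(A)$, (B3) allows us to take the displacements of an optimal sequence for $\F_{LD}(U;A)$ smooth in $A$.

The first two statements are the standard localisation argument.

\begin{lemma}\label{glue}
Let $U\in X$ and let $\mathcal G$ be either $\F(U;\cdot)$ or $\F_{LD}(U;\cdot)$. If $A'\Subset A$ and $B$ are open subsets of $\Omega$, then $\mathcal G(A'\cup B)\le\mathcal G(A)+\mathcal G(B)$.
\end{lemma}

\begin{proof}
Assume that the right-hand side is finite, and take optimal sequences $(\chi_n,u_n)$ on $A$ and $(\theta_n,v_n)$ on $B$. By \eqref{growth}, $\Lambda:=\sup_n\int_{A\cap B}(1+|\E u_n|+|\E v_n|)\,dx$ is finite. Fix $k\in\mathbb N$ and $\psi\in C_c^\infty(A;[0,k])$ with $\psi=k$ on $A'$. For each $n$, one of the layers $S=B\cap\{j-1<\psi<j\}$, $1\le j\le k$, contributes at most $\Lambda/k$ to this integral.

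By Sard's theorem and the coarea formula there is a regular value $t\in(j-1,j)$ of $\psi$ for which the traces satisfy
$$\int_{B\cap\{\psi=t\}}|\chi_n-\theta_n|\,d\HH\le\int_S|\chi_n-\theta_n||\nabla\psi|\,dx.$$
Let $\zeta_n:=\chi_n$ on $\{\psi>t\}$ and $\zeta_n:=\theta_n$ elsewhere. Let $w_n:=\varphi u_n+(1-\varphi)v_n$, where $\varphi:=\min\{1,(\psi-j+1)^+\}$. These pairs are admissible on $A'\cup B$, and
\begin{align*}
F(\zeta_n,w_n;A'\cup B)\le{}& F(\chi_n,u_n;A)+F(\theta_n,v_n;B)+\frac{\beta\Lambda}{k}\\
&+C\|\nabla\psi\|_\infty\int_{A\cap B}\big(|u_n-v_n|+|\chi_n-\theta_n|\big)\,dx.
\end{align*}
Let $n\to\infty$ and then $k\to\infty$.
\end{proof}

In particular, if $K$ is compact and $K\subset A'\Subset A''\Subset A$, then
\begin{equation}\label{inner}
\mathcal G(A)\le\mathcal G(A'')+\mathcal G(A\setminus K).
\end{equation}

\begin{proposition}\label{measure}
For every $U=(\chi,u)\in X$, the set function $\F_{LD}(U;\cdot)$ extends to a finite Borel measure $\mu_U$ on $\Omega$, and
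\begin{equation}\label{bounds}
\alpha|Eu|+|D\chi|\le\mu_U\le\beta(\LL+|Eu|)+|D\chi|.
\end{equation}
\end{proposition}

\begin{proof}
On open sets, the lower bound follows from the lower semicontinuity of total variations, and the upper bound from (B3) with $\chi_n=\chi$. The upper bound and \eqref{inner} give inner regularity. Every open set compactly contained in $A\cup B$ lies in $A'\cup B$ for some $A'\Subset A$, so Lemma~\ref{glue} gives subadditivity. The De Giorgi--Letta criterion \cite[Theorem 1.53]{AFP} now applies, and \eqref{bounds} passes to Borel sets by outer regularity.
\end{proof}

\begin{proposition}\label{sobolev}
Inequality \eqref{gap} holds for every $U\in X$ and every open set $A\subset\Omega$.
\end{proposition}

\begin{proof}
Clearly $\F_{LD}\le\F$. Fields that are smooth in $A$ belong to $W^{1,1}(A'')$ if $A''\Subset A$, so $\F(U;A'')\le\F_{LD}(U;A)$. Thus \eqref{inner} gives
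$$\F(U;A)\le\F_{LD}(U;A)+\F(U;O_j),\qquad O_j:=\{x\in A:\dist(x,\partial A)<1/j\}.$$
Extend $u$ by zero to a ball containing $\overline\Omega$, and write $u=z+v$ as in (B5). Approximate $z$ by $z_n\in W^{1,1}(O_j;\R^N)$ as in (B3). Testing with $(\chi,z_n+v*\varrho_n)$ yields
$$\F(U;O_j)\le\beta\Big(\int_{O_j}(1+|\E v|)\,dx+|Dz|(O_j)+|E^cu|(\Omega\cap\overline{O_j})\Big)+|D\chi|(O_j).$$
As $j\to\infty$ we have $O_j\downarrow\emptyset$ and $\overline{O_j}\downarrow\partial A$, and \eqref{gap} follows.
\end{proof}

We now turn to the inclusions. A Borel set $H$ is called \emph{$\eta$-thin} in a ball $B$ of radius $r$ if $H\cap B$ can be covered by countably many balls whose radii satisfy $\sum_jr_j^{N-1}\le\eta r^{N-1}$. Strain carried by a thin set contributes little to the Korn--Poincar\'e inequality.

\begin{lemma}\label{korn}
For every $\e>0$ there is $\eta=\eta(\e,N)\in(0,1)$ such that
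$$\min_{a\in\mathcal R}\frac1r\int_B|v-a|\,dx\le\e\int_B|\E v|\,dx+\frac1\eta\int_{B\setminus H}|\E v|\,dx$$
whenever $B$ is a ball of radius $r$, $v\in C^1(\overline B;\R^N)$ and $H$ is $\eta$-thin in $B$.
\end{lemma}

\begin{proof}
By scaling, let $B=B(0,1)$. Suppose that the inequality fails for each $\eta=1/n$. After subtracting rigid motions and normalising, we obtain $v_n$ and $\frac1n$-thin sets $H_n$ with
$$\|v_n\|_{L^1(B)}=\dist_{L^1(B)}(v_n,\mathcal R)=1,\qquad\int_B|\E v_n|\,dx\le\frac1\e,\qquad\int_{B\setminus H_n}|\E v_n|\,dx\le\frac1n.$$
By (B4), a subsequence converges in $L^1(B)$ to some $v\notin\mathcal R$.

Fix a unit vector $e$, and let $T_n$ be the union of the lines parallel to $e$ that meet the balls covering $H_n\cap B$. Then $|B\cap T_n|\le C/n$. For $\varphi\in C_c^\infty(B)$, integration by parts along the remaining lines gives
$$\int_B(v\cdot e)\,\partial_e\varphi\,dx=\lim_n\int_{B\setminus T_n}(v_n\cdot e)\,\partial_e\varphi\,dx=-\lim_n\int_{B\setminus T_n}\varphi\,(\E v_n\,e\cdot e)\,dx=0.$$
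Thus $Ev\,e\cdot e=0$ for every $e$. Hence $Ev=0$ and $v\in\mathcal R$, a contradiction.
\end{proof}

\begin{proposition}\label{trunc}
For every $\e>0$ there is $\tau=\tau(\e,N)>0$ with the following property. Let $V\Subset\Omega$ be open, $0<2\rho<\dist(V,\partial\Omega)$, $\theta\in BV(\Omega;\{0,1\})$ and $v\in C^1(\Omega;\R^N)\cap LD(\Omega)$. Let $Z\subset V$ be a Borel set such that
\begin{equation}\label{small}
|D\theta|(B(x,2\rho))\le\tau\rho^{N-1}\quad\text{and}\quad\fint_{B(x,\rho)}\theta\,dy>\frac12\qquad\text{for all }x\in Z.
\end{equation}
Then there are an open set $G$ and a field $w\in W^{1,\infty}(V;\R^N)$ such that
\begin{itemize}
\item[i)] $|G|\le C\tau^{-1}\rho\,|D\theta|(\Omega)$, and $\theta=1$ a.e.\ in $Z\setminus G$;
\item[ii)] $\E w=\E v$ a.e.\ in $V\setminus G$, and $\int_V|w-v|\,dx\le C\int_{\Omega\cap G}|v|\,dx$;
\item[iii)] $\int_S|\E w|\,dx\le C\int_{S^{\rho/4}}|\E v|\,dx$ for every Borel set $S\subset V$;
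\item[iv)] $\int_{Z\cap G}|\E w|\,dx\le C\e\int_\Omega|\E v|\,dx$.
\end{itemize}
\end{proposition}

\begin{proof}
\emph{Step 1: the set $G$.} Regard $\sigma:=|D\theta|$ as a measure on $\R^N$ and put
$$M(x):=\sup_{0<r<\rho}r^{1-N}\sigma(B(x,r)).$$
For $t>0$ the set $\{M>t\}$ is open and bounded, and by the covering lemma its volume is at most $C\rho\,\sigma(\Omega)/t$. Suppose that $\theta$ has Lebesgue value $0$ at $x\in Z$. By \eqref{small} and continuity, its mean over $B(x,r)$ is $\frac12$ for some $r<\rho$. The Poincar\'e inequality on that ball gives $M(x)>c$, with $c=c(N)>0$.

Take $\eta$ from Lemma~\ref{korn} and an integer $k\ge1/(\e\eta)$, and set
$$L:=50^{N-1}/\eta,\qquad\tau:=cL^{-k}.$$
The $k$ sets $\{t<M\le Lt\}$ with $t=cL^{-1},\dots,cL^{-k}$ are disjoint. So, for one of these values of $t$, the sets $G:=\{M>t\}$ and $H:=\{M>Lt\}$ satisfy
\begin{equation}\label{layer}
\int_{\Omega\cap G\setminus H}|\E v|\,dx\le\e\eta\int_\Omega|\E v|\,dx.
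\end{equation}
Since $\tau\le t\le c$, property i) holds. Define
$$d(x):=\tfrac14\min\{\rho,\dist(x,\R^N\setminus G)\},\qquad B_x:=B(x,d(x))\subset G.$$

\emph{Step 2: $H$ is $\eta$-thin in $B_x$ for every $x\in Z\cap G$.} We first observe that
\begin{equation}\label{morrey}
\sigma(B(x,r))\le t(5r)^{N-1}\qquad\text{for }d(x)\le r\le2\rho.
\end{equation}
If $5r\ge\rho$, this follows from \eqref{small}. If $5r<\rho$, then $d(x)<\rho/4$, so there is $z\notin G$ with $|z-x|=4d(x)\le4r$. In this case $B(x,r)\subset B(z,5r)$ and $M(z)\le t$, which proves \eqref{morrey}.

Each $y\in H\cap B_x$ has a radius $r_y<\rho$ with $\sigma(B(y,r_y))>Lt\,r_y^{N-1}$. We must have $r_y<d(x)$: otherwise $B(y,r_y)\subset B(x,2r_y)$, and \eqref{morrey} would give $L<10^{N-1}$. All these balls therefore lie in $B(x,2d(x))$. The covering lemma and \eqref{morrey} provide a cover of $H\cap B_x$ by balls of radii $5r_j$ with
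$$\sum_j(5r_j)^{N-1}\le\frac{5^{N-1}}{Lt}\,\sigma(B(x,2d(x)))\le\frac{(50\,d(x))^{N-1}}{L}=\eta\,d(x)^{N-1}.$$

\emph{Step 3: the field $w$.} Set
$$w(x):=\int_{B(0,1)}\varrho(z)\,v(x+d(x)z)\,dz,\qquad x\in V.$$
Since $d$ is $\frac14$-Lipschitz, $w\in W^{1,\infty}(V;\R^N)$. On $V\setminus G$ we have $w=v$, and hence $\E w=\E v$ a.e. As $\varrho$ is even, for $a\in\mathcal R$ and $x\in V\cap G$,
$$(w-a)(x)=\int d(x)^{-N}\varrho\Big(\frac{y-x}{d(x)}\Big)(v-a)(y)\,dy.$$
Where $d$ is differentiable, the $x$-gradient of the kernel is bounded by $Cd(x)^{-N-1}$ and vanishes for $y\notin B_x$. Differentiating with $a$ fixed, and then minimising over $a$, we get
\begin{equation}\label{pointwise}
|\E w(x)|\le\frac{C}{d(x)}\min_{a\in\mathcal R}\fint_{B_x}|v-a|\,dy\qquad\text{for a.e. }x\in V\cap G.
\end{equation}
If $y\in B_x$, then $\frac45d(y)\le d(x)\le\frac43d(y)$, and so $|x-y|<\frac43d(y)$. By Fubini's theorem, for every Borel set $S\subset V$ and every Borel function $h\ge0$,
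\begin{equation}\label{fubini}
\int_{S\cap G}\fint_{B_x}h(y)\,dy\,dx\le\Big(\frac53\Big)^N\int_{S^{\rho/4}\cap G}h(y)\,dy.
\end{equation}
Since $|w(x)|\le C\fint_{B_x}|v|\,dy$ on $V\cap G$, the choice $h=|v|$ completes ii). Property iii) follows from \eqref{pointwise}, (B4) and \eqref{fubini} with $h=|\E v|$. Finally, for a.e.\ $x\in Z\cap G$, Step 2, Lemma~\ref{korn} and \eqref{pointwise} give
$$|\E w(x)|\le C\fint_{B_x}\big(\e+\eta^{-1}\mathbf 1_{G\setminus H}\big)|\E v|\,dy.$$
Thus iv) follows from \eqref{fubini} and \eqref{layer}.
\end{proof}

\section{Proof of the Main Theorem}\label{proof}

By Proposition~\ref{sobolev}, only \eqref{rep} remains to be proved. Fix $U=(\chi,u)\in X$ and write
$$\mu:=\mu_U,\qquad\lambda:=\LL+|Eu|+|D\chi|,\qquad J:=J_\chi\cup J_u.$$
Let $\Phi_i$ be the Borel measure on $\Omega$ given by \eqref{Phi} with $W=W_i$. Then $\mu,\Phi_0,\Phi_1\le C\lambda$.

For $i=0,1$, let $\Omega_i$ be the Borel set of points $x\in\Omega\setminus J$ such that
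\begin{equation}\label{diffuse}
r^{-N}\int_{B(x,r)}|\chi-i|\,dy\to0\quad\text{and}\quad r^{1-N}\mu(B(x,r))\to0\qquad\text{as }r\to0.
\end{equation}
By (D1), the complement of $\Omega_0\cup\Omega_1$ in $\Omega$ is $\sigma$-finite for $\HH$, hence null for $\LL+|E^cu|$. It follows that $\lambda$ is concentrated on $\Omega_0\cup\Omega_1\cup J$. Moreover, $E^su=E^cu$ off $J$. So \eqref{rep} reduces to the two identities
\begin{equation}\label{goal}
\mu\llcorner\Omega_i=\Phi_i\llcorner\Omega_i\quad(i=0,1),\qquad\mu\llcorner J=g(x,\chi^+,\chi^-,u^+,u^-,\nu)\,\HH\llcorner J.
\end{equation}

\subsection{The Bulk and Cantor Terms}

The two phases play symmetric roles, so we take $i=1$. Call a compact set $K\subset\Omega_1$ \emph{uniform} if both limits in \eqref{diffuse} are uniform on $K$. It is enough to check this along dyadic radii. By Egorov's theorem and inner regularity, every Borel subset of $\Omega_1$ is exhausted in $\lambda$-measure by uniform sets. The first identity in \eqref{goal} therefore follows from the next two propositions.

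In both proofs, $V$ is an open set with Lipschitz boundary such that $K\subset V\Subset\Omega$. It can be chosen with $\lambda(\overline V\setminus K)$ arbitrarily small.

\begin{proposition}\label{lower}
If $K\subset\Omega_1$ is uniform, then $\mu(K)\ge\Phi_1(K)$.
\end{proposition}

\begin{proof}
Let $(\chi_n,u_n)$ be optimal for $\F_{LD}(U;\Omega)$, with $u_n$ smooth, and consider the measures $\mu_n:=F(\chi_n,u_n;\cdot)$. Then $\mu_n(\Omega)\to\mu(\Omega)$, and $\liminf_n\mu_n(A)\ge\mu(A)$ for every open set $A$. Taking complements,
\begin{equation}\label{usc}
\limsup_n\mu_n(S)\le\mu(S)\qquad\text{for every compact }S\subset\Omega.
\end{equation}
Fix $\e>0$ and take $\tau$ from Proposition~\ref{trunc}. For small $\rho$ we have $Z:=K^\rho\subset V$ and, by uniformity,
$$\mu\big(\overline{B(y,4\rho)}\big)<\tau\rho^{N-1},\qquad\int_{B(y,4\rho)}(1-\chi)\,dx<\tfrac12|B(0,\rho)|\qquad\text{for all }y\in K.$$
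Cover $K$ by finitely many balls $B(y,\rho)$ with $y\in K$. Each ball $B(x,2\rho)$ with $x\in Z$ lies in one of the corresponding balls $B(y,4\rho)$. By \eqref{usc} and the convergence of $\chi_n$, condition \eqref{small} holds for $\theta=\chi_n$ and all large $n$.

Let $G_{\rho,n}$ and $w_{\rho,n}$ be given by Proposition~\ref{trunc} with $v=u_n$. Split $V$ into three parts. On $Z\setminus G_{\rho,n}$ we have $W_1(\E w_{\rho,n})=f(\chi_n,\E u_n)$ a.e., by i) and ii). On $Z\cap G_{\rho,n}$ we use i) and iv), and on $V\setminus Z$ we use iii). Together with \eqref{growth}, this gives
$$\int_VW_1(\E w_{\rho,n})\,dx\le\mu_n(Z)+C\Big(\frac\rho\tau+\e\Big)\mu_n(\Omega)+\beta|V\setminus K|+C\mu_n\big((V\setminus Z)^{\rho/4}\big).$$
The last set is a compact subset of $V^\rho\setminus K$. Hence, by \eqref{usc},
$$\limsup_{\rho\to0}\limsup_{n\to\infty}\int_VW_1(\E w_{\rho,n})\,dx\le\mu(K)+C\e\mu(\Omega)+C\lambda(\overline V\setminus K).$$
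The sequence $u_n$ converges in $L^1(\Omega)$, so it is equi-integrable, and i) and ii) imply
$$\lim_{\rho\to0}\limsup_{n\to\infty}\|w_{\rho,n}-u\|_{L^1(V)}=0.$$
Applying Theorem~\ref{onephase} to a diagonal sequence, we obtain
$$\Phi_1(K)\le\Phi_1(V)\le\mu(K)+C\e\mu(\Omega)+C\lambda(\overline V\setminus K).$$
Let $\e\to0$ and shrink $V$ to $K$.
\end{proof}

\begin{proposition}\label{upper}
If $K\subset\Omega_1$ is uniform, then $\mu(K)\le\Phi_1(K)$.
\end{proposition}

\begin{proof}
Extend $\chi$ by zero and let $\phi_n:=\chi*\varrho_n$. By the coarea formula there is $t_n\in(\frac14,\frac34)$ such that $\theta_n:=\mathbf 1_{\{\phi_n>t_n\}}$ lies in $BV(\Omega)$ and $|D\theta_n|(V)\le2\int_V|\nabla\phi_n|\,dx$. Since $|D\chi|(K)=0$,
$$\limsup_n|D\theta_n|(V)\le2|D\chi|(\overline V\setminus K).$$
Also $|\theta_n-\chi|\le4|\phi_n-\chi|$, so $\theta_n\to\chi$ in $L^1(\Omega)$.

By uniformity, the open set $O_n:=V\cap\{\phi_n>t_n\}$ contains $K$ for large $n$. On this set $\theta_n=1$. Locality, and Theorem~\ref{onephase} with the phase held equal to $1$, give
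$$\mu_{(\theta_n,u)}(O_n)=\mu_{(1,u)}(O_n)\le\mu_{(1,u)}(V)\le\Phi_1(V).$$
On $V\setminus O_n\subset V\setminus K$ we use \eqref{bounds}. By lower semicontinuity,
$$\mu(K)\le\mu(V)\le\liminf_n\mu_{(\theta_n,u)}(V)\le\Phi_1(V)+C\lambda(\overline V\setminus K).$$
Shrinking $V$ to $K$ completes the proof.
\end{proof}

\subsection{The Surface Term}

By Proposition~\ref{sobolev}, $\F=\F_{LD}$ on cubes, so there $m$ can be computed from the measures of Proposition~\ref{measure}. Let $Q\Subset\Omega$ be a cube and $U_1,U_2\in X$. Let $\widetilde U$ equal $U_1$ in $Q$ and $U_2$ outside $Q$. By (B2), locality and \eqref{bounds}, we have $\widetilde U\in X$ and
\begin{equation}\label{paste}
\mu_{\widetilde U}=\mu_{U_1}\text{ in }Q,\qquad\mu_{\widetilde U}=\mu_{U_2}\text{ in }\Omega\setminus\overline Q,\qquad\mu_{\widetilde U}(\partial Q)\le C\int_{\partial Q}|U_1-U_2|\,d\HH,
\end{equation}
where the integral involves the inner trace of $U_1$ and the outer trace of $U_2$.

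By \eqref{bounds} and (B1), $\mu\llcorner J=h\,\HH\llcorner J$ for some density $h$. Write $g(x)$ for $g(x,\chi^+(x),\chi^-(x),u^+(x),u^-(x),\nu(x))$.

\begin{proposition}\label{surface}
For $\HH$-a.e.\ $x\in J$ we have $h(x)=g(x)$.
\end{proposition}

\begin{proof}
For $x\in J$ put $Q_r:=Q_{\nu(x)}(x,r)$, and let $U_x$ be the two-valued pair in the definition of $g(x)$. By (D2) and (B2), for $\HH$-a.e.\ $x\in J$,
\begin{equation}\label{jump}
\mu(Q_r)=h(x)r^{N-1}+o(r^{N-1}),\qquad\int_{Q_r}|U-U_x|\,dy=o(r^N).
\end{equation}
Fix such a point. Call $s$ \emph{good} if $\HH$-a.e.\ point of $\partial Q_s$ is a Lebesgue point of $U$, so that the two traces of $U$ on $\partial Q_s$ agree. By Fubini's theorem almost every small $s$ is good, and $e(s):=\int_{\partial Q_s}|U-U_x|\,d\HH$ satisfies $\int_0^re(s)\,ds\le\gamma(r)^2r^N$ for some positive $\gamma(r)\to0$. Averaging over the interval $((1-\gamma(r))r,r)$, we find a good $s=s(r)<r$ with
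\begin{equation}\label{radii}
s/r\to1\quad\text{and}\quad e(s)=o(s^{N-1})\qquad\text{as }r\to0.
\end{equation}

\emph{Lower bound.} The pair equal to $U$ in $Q_s$ and to $U_x$ elsewhere is admissible for $m(U_x;Q_r)$. By \eqref{paste},
$$m(U_x;Q_r)\le\mu(Q_s)+Ce(s)+\mu_{U_x}(Q_r\setminus\overline{Q_s}).$$
By \eqref{bounds}, the last term is $O(r^N+r^{N-1}-s^{N-1})$. Hence \eqref{jump} and \eqref{radii} give $g(x)\le h(x)$.

\emph{Upper bound.} Fix $\delta>0$, and let $S$ be the set of points $x\in J$ that satisfy \eqref{jump} and $g(x)<h(x)-\delta$. It suffices to show that $\HH(S)=0$.

Let $x\in S$ and let $s$ be as in \eqref{radii}. Replace $U$ in $Q_s$ by an almost optimal pair for $m(U_x;Q_s)$. If $s$ is small, then \eqref{paste}--\eqref{radii} show that the resulting pair $\widetilde U$ satisfies
\begin{equation}\label{gain}
\mu_{\widetilde U}(\overline{Q_s})\le m(U_x;Q_s)+s^N+Ce(s)\le\mu(Q_s)-\delta s^{N-1}.
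\end{equation}
Given $n$, choose such a cube, with $s<1/n$, for every $x\in S$, and apply the covering lemma to the balls $B(x,\sqrt N s)$. This selects cubes with disjoint closures, of centres $x_j$ and sides $s_j$, such that the balls $B(x_j,5\sqrt Ns_j)$ cover $S$. By \eqref{gain},
$$\Sigma_n:=\sum_js_j^{N-1}\le\mu(\Omega)/\delta.$$
Make the replacement in finitely many of these cubes, accounting for at least half of $\Sigma_n$. We obtain $U_n=(\chi_n,u_n)\in X$ with
$$\mu_{U_n}(\Omega)\le\mu(\Omega)-\tfrac12\delta\,\Sigma_n,\qquad|\{U_n\ne U\}|\le\Sigma_n/n\to0.$$
The fields $u_n-u$ have compact support in $\Omega$, and $|E(u_n-u)|(\Omega)\le2\mu(\Omega)/\alpha$ by \eqref{bounds}. By (B4) they are bounded in $L^{N/(N-1)}$, so H\"older's inequality gives $U_n\to U$ in $L^1(\Omega)$. Lower semicontinuity now forces $\Sigma_n\to0$. In view of the covers above, $\HH(S)=0$.
\end{proof}

This proves \eqref{goal}, and with it Theorem~\ref{main}.

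\subsection{The Restriction on the Open Set}\label{example}

We finally show that $\F_{LD}$ cannot be replaced by $\F$ in \eqref{rep} for all open sets.

\begin{proposition}
Let $N\ge2$ and $W_0=W_1=|\cdot|$. There are $u\in BD(\Omega)$ and an open set $A\subset\Omega$ such that
$$\F(1,u;A)-\F_{LD}(1,u;A)=|E^cu|(\Omega\cap\partial A)>0.$$
\end{proposition}

\begin{proof}
We need $u\in BD(\Omega)$ and a compact set $K\subset\Omega$, with $|Eu|(K)>0$, which is missed by almost every line parallel to a coordinate axis. Such a pair was constructed by Lahti \& Nguyen \cite{LN} from alternating Riesz products. For completeness we give a variant of their construction.

Take $0\le p_0\in C_c^\infty(\Omega)$ with integral $1$. Take smooth $1$-periodic functions $\phi_n$ such that $1+\phi_n'$ is non-negative and vanishes outside $[0,\frac1n]+\mathbb Z$. With $(i,j)=(1,2)$ for odd $n$ and $(i,j)=(2,1)$ for even $n$, define
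$$p_n:=p_{n-1}\big(1+\phi_n'(k_nx_i)\big),\qquad w_n:=k_n^{-1}p_{n-1}\,\phi_n(k_nx_i)\,e_j.$$
Then
$$\E w_n=(p_n-p_{n-1})\,e_1\odot e_2+k_n^{-1}\phi_n(k_nx_i)\,e_j\odot\nabla p_{n-1}.$$
Choose the integer $k_n$ so large that the $L^1$ norms of $w_n$ and of the last term, as well as $|\int(p_n-p_{n-1})\,dx|$, are at most $4^{-n}$. The integrals of the $p_n$ then lie in $[\frac23,\frac43]$, so a subsequence of $p_n\LL$ converges weakly$*$ to a non-zero measure $\pi$ with compact support $K\subset\Omega$. For $u:=\sum_nw_n$, the distribution $Eu-(e_1\odot e_2)\pi$ is an $L^1$ function. Since $K\subset\operatorname{supp}p_n$ for every $n$, both coordinates $x_1$ and $x_2$ map $K$ onto null subsets of $\R$. Thus $u$ and $K$ are as required.

Let $A:=\Omega\setminus K$. The characterisation of Sobolev functions by absolute continuity on lines shows that $W^{1,1}(A;\R^N)=W^{1,1}(\Omega;\R^N)$. Hence $\F(1,u;A)\ge|Eu|(\Omega)$, whereas $\F_{LD}(1,u;A)\le|Eu|(A)$ by (B3). The difference is therefore at least $|Eu|(K)>0$. By \eqref{gap} with $\beta=1$, it is at most $|E^cu|(\Omega\cap\partial A)=|E^cu|(K)\le|Eu|(K)$, and equality follows.
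\end{proof}

\end{document}
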